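# From Online to Batch Learning with the Best Weighted Average

Claude

*Autonomous unpublished manuscript*

## Abstract

We present *layered validation*, an online-to-batch conversion that competes with the true risk of weighted averages of the online hypotheses and withholds no data from the online algorithm. It applies to any online algorithm with bounded real-valued hypotheses, trained on $m$ i.i.d. examples. Call an average $n$-spread if, for every $k$, it puts weight at most $k/n$ on the last $k$ hypotheses. For a Lipschitz loss of Hölder smoothness $\beta\in[1,2]$, our output is within $n^{-\min\{\beta/3,\,1/2\}}$ of the best $n$-spread average, up to logarithmic factors and for all $n$ at once. This exponent is optimal, in the worst case over online algorithms, among conversions that observe a single run. Against a finite family of $n$-spread averaging rules, such as cutoff or suffix averages, the optimal exponent is $1/2$ for Lipschitz losses and $2/3$ for losses that are also strongly convex.

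## 1 Introduction

An online algorithm that processes $m$ training examples leaves behind a sequence of hypotheses. A batch learner must return one predictor, and a common choice is a weighted average of this sequence. No weighting is always best. Uniform weights suit an algorithm whose hypotheses fluctuate, while a short suffix suits one that improves steadily. We would like the data to choose.

Suffix averaging [7] and Dekel's cutoff averaging [6] were designed for this purpose. Each considers a one-parameter family of averages and selects the member with the smallest risk bound. As in [3, 4], the bound is computed from the online losses. These measure the *average risk* of the hypotheses, and Jensen's inequality then bounds the *risk of their average*. The gap between the two is exactly the benefit of averaging, and it can be constant. If all labels are $0$ and the hypotheses alternate between $+1$ and $-1$, every online square loss is $1$, although the average is perfect. Guarantees derived from regret, including the sharp ones in [15], concern a fixed comparison class and do not address this choice either.

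The other standard approach uses a validation set, as in model soups [16]. With an independent sample, the optimal rates for competing with a finite family or its convex hull are known [9, 13]. The adaptive weighting of Bhaskara et al. [2] also partitions the data. However, reserving the last $k$ examples removes the hypotheses trained on them. For an average of $n$ hypotheses this can cost $k/n$, while validation costs $k^{-1/2}$. The best split guarantees only $n^{-1/3}$.

Closest to our estimator is the work of Pardeshi, Wilder and Singh [11]. They track the true risk of one stable sequence of models, such as a running average, by evaluating each example on two consecutive models. Their martingale argument does not cover weights that are chosen after seeing the data.

In this paper we determine how closely a conversion can match the true risk of the best average. The table gives the excess risk against $n$-spread averages, omitting logarithmic factors. For each entry in the last column we prove an upper bound, and a matching lower bound for a loss of the stated type.

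| Competitors | Lipschitz loss | Hold-out guarantee | Optimal from one run |
|---|---|---|---|
| all weights | smoothness $1\le\beta\le3/2$ | $n^{-1/3}$ | $n^{-\beta/3}$ |
| all weights | smoothness $3/2\le\beta\le2$ | $n^{-1/3}$ | $n^{-1/2}$ |
| finitely many rules | arbitrary | $n^{-1/3}$ | $n^{-1/2}$ |
| finitely many rules | strongly convex | $n^{-1/2}$ | $n^{-2/3}$ |

The first two rows are our main result. For the logistic and square losses, all $m$ weights can be tuned on the training set at the rate that $n$ additional validation examples would give. Below smoothness $3/2$ this is impossible, and for the absolute loss the hold-out exponent is optimal. The upper bound in the third row is close to [11] and is included for comparison.

Our estimator is a telescoping sum in the style of multilevel Monte Carlo [8]. Old hypotheses can be tested on many later examples. Young hypotheses can be tested on few, but they carry little weight.

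Sec. 2 fixes the setting. Sec. 3 presents the technique, its analysis, and a polynomial-time version for sufficiently smooth convex losses. Sec. 4 proves the lower bounds. The remaining proofs appear in the appendix.

## 2 Preliminaries

Let $Z_t=(X_t,Y_t)$, $t=1,\dots,m$, be i.i.d. examples, with $m\ge4$. An online algorithm produces hypotheses $H_0,\dots,H_{m-1}:\mathcal X\to[-1,1]$, where $H_t$ is determined by $Z_1,\dots,Z_t$. Randomized algorithms are covered by conditioning on their coins. We do not assume that the algorithm is conservative or has low regret.

The risk of a predictor $f$ is $R(f)=\mathbb E\,\ell(f(X),Y)$, where the expectation is over a new example. We write $\ell(f)$ for the function $(x,y)\mapsto\ell(f(x),y)$. Derivatives refer to the first argument. The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_\beta,c_\beta$ may also depend on $\beta$.

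For $\beta\in[1,2]$, a loss is **$\beta$-smooth** if $|\ell(0,y)|\le1$, the function $\ell(\cdot,y)$ is 1-Lipschitz on $\mathbb R$, and, when $\beta>1$, it is differentiable with
$$|\ell'(p,y)-\ell'(q,y)|\le2|p-q|^{\beta-1}.\tag{1}$$
When $\beta=1$, Eq. (1) holds wherever the derivatives exist. The hinge loss has $\beta=1$ and the logistic loss has $\beta=2$. For labels in $[-1,1]$, the loss $|p-y|^\beta$ is $\beta$-smooth after division by $4$ and linear extension outside $p\in[-1,1]$.

Let $\mathcal A=\{a\in[0,1]^m:\sum_ta_t\le1\}$ and $H_a=\sum_{t=0}^{m-1}a_tH_t$. The **age** of $H_t$ is $m-t$, the number of examples that arrive after it is constructed. A vector $a\in\mathcal A$ is **$n$-spread** if
$$\sum_{t:\ m-t\le k}a_t\le\frac kn\qquad\text{for every }k\ge1 .$$
We denote the set of these vectors by $\mathcal A_n$. It contains the uniform average over any set of at least $n$ rounds, and in particular every cutoff or suffix average of that size. It also contains the exponential moving average with rate $1/n$, and every convex combination of hypotheses of age at least $n$.

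## 3 Layered Validation

Let $J=\lfloor\log_2m\rfloor$. For $0\le j\le J$, *layer $j$* consists of the hypotheses whose age lies in $[2^j,2^{j+1})$. Given $a\in\mathcal A$, let $\alpha_j$ be its total weight on layer $j$, and define
$$P_j=\sum_{t\le m-2^j}a_tH_t .$$
Thus $P_0=H_a$ and $P_{J+1}=0$. Let $\hat{\mathbb E}_j$ denote the empirical mean over the last $2^j$ examples. None of the hypotheses in $P_j$ depends on these examples. Our estimate of $R(H_a)$ is
$$\hat R(a)=\frac1m\sum_{t=1}^m\ell(0,Y_t)+\sum_{j=0}^J\hat{\mathbb E}_j\big[\ell(P_j)-\ell(P_{j+1})\big].\tag{2}$$
If each empirical mean is replaced by an expectation, the sum telescopes to $R(H_a)$.

Fix $\delta\in(0,1)$ and set
$$\Lambda=\ln\frac m\delta,\qquad r_j=\min\Big\{1,\sqrt{\Lambda/2^j}\Big\},\qquad\omega(\alpha,r)=\min\{\alpha r^{\beta-1},\ \alpha^{\beta-1}r\}.$$
For a sufficiently large absolute constant $C_0$, define
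$$\operatorname{pen}(a)=C_0\Big(\sqrt{\Lambda/m}+\sum_{j=0}^J\omega(\alpha_j,r_j)\Big).$$
Layered validation outputs $H_{\hat a}$, where $\hat a$ minimizes $\hat R+\operatorname{pen}$ over $\mathcal A$.

**Theorem 1.** *Let $\ell$ be $\beta$-smooth, and not necessarily convex. With probability at least $1-\delta$,*
$$|\hat R(a)-R(H_a)|\le\operatorname{pen}(a)\qquad\text{for all }a\in\mathcal A.\tag{3}$$
*On this event, for every $n$ with $\Lambda\le n\le m$,*
$$R(H_{\hat a})\le\min_{a\in\mathcal A_n}R(H_a)+C_\beta\cdot\begin{cases}(\Lambda/n)^{\beta/3}&\text{if }\beta<3/2,\\ \sqrt{\Lambda/n}\,\ln(en)&\text{if }\beta=3/2,\\ \sqrt{\Lambda/n}&\text{if }\beta>3/2.\end{cases}$$

Eq. (3) also gives a confidence interval for the risk of the output. When $\beta=2$, the penalty is at most $C\sqrt\Lambda\,\big(m^{-1/2}+\sum_ta_t/\sqrt{m-t}\big)$. Each hypothesis is then charged its weight divided by the square root of its age.

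The proof uses the following bound for a single layer, proved in Appendix A.

**Lemma 1.** *Let $\mathcal C$ be the convex hull of $0$ and at most $m$ fixed functions $\mathcal X\to[-1,1]$. Let $\varphi(p,z)$ be $\beta$-smooth in $p$ for each example $z$. Let $\hat{\mathbb E}$ be the mean over $k$ i.i.d. examples, let $r=\min\{1,\sqrt{\Lambda/k}\}$, and fix $\alpha\in(0,1]$. With probability at least $1-e^{-6\Lambda}$,*
$$\sup_{P\in\mathcal C,\ Q\in\alpha\mathcal C}\Big|(\hat{\mathbb E}-\mathbb E)\big[\varphi(P+Q)-\varphi(P)\big]\Big|\le C\,\omega(\alpha,r).$$

*Proof of Thm. 1.* Fix $j$ and condition on the first $m-2^j$ examples. The hypotheses of age at least $2^j$ are now fixed. Let $\mathcal C$ be the convex hull of these hypotheses and $0$. For every $a\in\mathcal A$ we have $P_{j+1}\in\mathcal C$ and $P_j-P_{j+1}\in\alpha_j\mathcal C$.

Apply Lemma 1 for each power of two $\alpha\in[m^{-2},1]$. The function $\omega$ is nondecreasing in $\alpha$ and satisfies $\omega(2\alpha,r)\le2\omega(\alpha,r)$. Hence term $j$ of Eq. (2) has error at most $C\omega(\alpha_j,r_j)$ whenever $\alpha_j\ge m^{-2}$. For smaller $\alpha_j$, its error is at most $2m^{-2}$ by the Lipschitz property.

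By Hoeffding's inequality, the first term of Eq. (2) has error at most $C\sqrt{\Lambda/m}$, except with probability $e^{-6\Lambda}$. We have used at most $2m^2+1$ events, so a union bound proves Eq. (3). No independence between layers is needed.

Eq. (3) and the definition of $\hat a$ give $R(H_{\hat a})\le R(H_a)+2\operatorname{pen}(a)$ for all $a$. It remains to bound the penalty for $a\in\mathcal A_n$. Put $\epsilon=\Lambda/n\le1$ and $x_j=2^j/n$. Then $\alpha_j\le\min\{1,2x_j\}$ and $r_j\le\sqrt{\epsilon/x_j}$. We divide the layers into three groups.

- If $x_j\le\epsilon^{1/3}$, use $\omega(\alpha_j,r_j)\le2x_j^{(3-\beta)/2}\epsilon^{(\beta-1)/2}$. These terms sum to at most $C\epsilon^{\beta/3}$.
- If $\epsilon^{1/3}<x_j\le1$, use $\omega(\alpha_j,r_j)\le2x_j^{\beta-3/2}\sqrt\epsilon$. The sum is at most $C_\beta\epsilon^{\beta/3}$ for $\beta<3/2$, at most $C\sqrt\epsilon\ln(en)$ for $\beta=3/2$, and at most $C_\beta\sqrt\epsilon$ for $\beta>3/2$.
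- If $x_j>1$, use $\omega(\alpha_j,r_j)\le r_j$. These terms sum to at most $C\sqrt\epsilon$.

Adding the three groups and $\sqrt{\Lambda/m}\le\sqrt\epsilon$ completes the proof. $\square$

The function $\hat R$ need not be convex, even when $\ell$ is, so Thm. 1 makes no claim about running time. With one more derivative we can apply the same construction to the gradient of the risk. The next theorem covers the logistic loss. It also covers the square loss with bounded labels, after scaling and a modification outside a bounded interval.

**Theorem 2.** *Let $\ell$ be convex, with $|\ell'|\le1$, $|\ell''|\le1$, and $\ell''$ 1-Lipschitz.*

*(a) There is a conversion that uses $O(m^2)$ hypothesis evaluations and $O(m^3)$ further operations, and whose output $f$ satisfies, with probability at least $1-\delta$,*
$$R(f)\le\min_{a\in\mathcal A_n}R(H_a)+C\sqrt{\Lambda/n}\qquad\text{for all }1\le n\le m.$$

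*(b) Given $n\le m$, a randomized version retains only $m/\sqrt n$ hypotheses in expectation. It outputs a nonnegative combination $f$ of them, of total weight at most $2$, such that*
$$\mathbb E\Big[R(f)-\min_{a\in\mathcal A,\ \max_ta_t\le1/n}R(H_a)\Big]\le C\sqrt{\ln(m)/n}.$$

The proof is in Appendix B. When $n$ is a constant fraction of $m$, part (b) retains $O(\sqrt m)$ hypotheses, as cutoff averaging does, and competes with the average over every set of at least $n$ rounds. Unlike cutoff averaging, it also stores the predictions of the retained hypotheses on later examples.

We next consider smaller families, for which better rates are possible. An **$n$-spread rule** always produces a vector in $\mathcal A_n$, with each $a_t$ determined by $Z_1,\dots,Z_t$. Suffix averages of length at least $n$ are such rules.

Cutoff averages need one more step. The cutoff average of [6] is uniform over the rounds with $B_t=1$, where the bit $B_t$ is known at time $t$. For each cutoff and each $N\in\{n,\dots,m\}$, consider the rule that gives weight $1/N$ to the first $N$ of these rounds. This gives at most $m^2$ rules, and they include every cutoff average over at least $n$ rounds.

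**Theorem 3.** *Fix $n\le m$ and $K$ rules that are $n$-spread. Let $\mathcal F$ be the set of averages they produce, and suppose that $\Lambda_K=\ln(Km/\delta)\le n$. Let $\ell$ be 1-smooth.*

*(a) With probability at least $1-\delta$, the rule that minimizes $\hat R$ has risk at most $\min_{\mathcal F}R+C\sqrt{\Lambda_K/n}$.*

*(b) Suppose also that, for some $\mu\in(0,1]$, all $p,q\in[-1,1]$ and all $y$,*
$$\ell\big(\tfrac{p+q}2,y\big)\le\tfrac12\ell(p,y)+\tfrac12\ell(q,y)-\mu(p-q)^2.\tag{4}$$
*Then there is a conversion that outputs a convex combination of two members of $\mathcal F$ and, with probability at least $1-\delta$, has risk at most $\min_{\mathcal F}R+(C/\mu)(\Lambda_K/n)^{2/3}$.*

Part (b) runs Audibert's star algorithm [1] on a truncated form of Eq. (2). The proof is in Appendix C.

## 4 Lower Bounds and Conclusions

A **single-run conversion** is any function, possibly randomized, that receives the sample and complete descriptions of $H_0,\dots,H_{m-1}$ and returns a predictor $f:\mathcal X\to[-1,1]$. Its time and memory are unlimited, and $f$ need not be an average. It cannot inspect or rerun the online algorithm. Its *excess* over a family of averages is the expectation of $R(f)$ minus the smallest risk in that family.

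**Theorem 4.** *Let $\mathcal X=\mathbb N$ and $n_0\le n\le m/2$, where $n_0$ is an absolute constant. In each case below, for every single-run conversion there are a distribution and a deterministic online algorithm for which the stated bound holds.*

*(a) For the loss $|p-y|^\beta$ with $\beta\in[1,2]$, the excess over $\mathcal A_n$ is at least $c_\beta\,n^{-\min\{\beta/3,\,1/2\}}$.*

*(b) The excess over the two suffix averages of lengths $n$ and $2n$ is at least $c\,n^{-2/3}$ for the square loss, and at least $c\,n^{-1/2}$ for the absolute loss.*

*(c) For the hinge loss $(\frac14-yp)_+$, if the conversion always outputs some $H_a$ with $a\in\mathcal A$, its excess over $\mathcal A_n$ is at least $c\,n^{-1/3}$.*

The loss in (c) is the usual hinge loss for hypotheses with range $[-4,4]$, rescaled.

All the constructions use one device to make old examples uninformative. Instances are uniform on $[d]\times[N]$, which we embed in $\mathcal X$. The first coordinate is called the *cell*. Draw independent uniform signs $\theta_i$ for the cells and $g(x)$ for the instances. The label of an instance $x$ in cell $i$ has law $\nu_{\theta_i,g(x)}$, where the four laws are *balanced*:
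$$\nu_{+,+}+\nu_{+,-}=\nu_{-,+}+\nu_{-,-}.\tag{5}$$

Fix $k\le m$. Let $\tilde g$ equal $0$ on $X_1,\dots,X_{m-k}$ and equal $g$ elsewhere. Each hypothesis of age greater than $k$ is a fixed function, and each of the others is a fixed function times $\tilde g$. An online algorithm with $g$ built in can produce such a sequence. Hypotheses that we do not specify are zero.

Let $e_{\theta,\gamma}(p)$ be the expected loss of $p$ under $\nu_{\theta,\gamma}$, minus its minimum over $[-1,1]$. Define
$$s=\min_{\gamma,p}\tfrac12\big(e_{+,\gamma}(p)+e_{-,\gamma}(p)\big),\qquad D=\max_\gamma\mathrm{KL}(\nu_{+,\gamma}\,\|\,\nu_{-,\gamma}).$$
Below, $o(1)$ refers to $N\to\infty$ with everything else fixed.

**Lemma 2.** *Averaged over $\theta$ and $g$, the expected risk of any single-run conversion exceeds the Bayes risk by at least $s(1-\tau)-o(1)$, where $\tau=\min\{k/d,\ \sqrt{kD/(2d)}\}$.*

*Proof.* With probability $1-o(1)$ the $m$ instances are distinct. On this event, each sign $g(X_t)$ with $t\le m-k$ affects the conversion's input only through $Y_t$. By Eq. (5), averaging over this sign gives $Y_t$ a law that does not depend on $\theta$. At a cost of $o(1)$, we may therefore draw the first $m-k$ labels from this law, independently of everything else.

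We now follow Assouad's method [14]. Fix a cell $i$ and the other coordinates of $\theta$. Changing $\theta_i$ affects only the labels of those of the last $k$ examples that fall in cell $i$. The two laws of the input are thus within total variation distance $k/d$. By Pinsker's inequality they are also within $\sqrt{kD/(2d)}$.

Fix $x$ in cell $i$. With probability $1-o(1)$ we have $g(x)=\tilde g(x)$, which is part of the input. The minimum of the two laws has mass at least $1-\tau$. Integrating $\frac12(e_{+,g(x)}+e_{-,g(x)})(f(x))\ge s$ against it, and averaging over $x$, proves the claim. $\square$

We use two elementary facts. First, let $d$ be a power of two, and view the rows of a $d\times d$ Hadamard matrix as functions of the cell. By Parseval's identity and Cauchy–Schwarz, every function $v$ of the cell is a nonnegative combination of the $2d$ signed rows, with total weight at most $\sqrt d\,\|v\|_\infty$. Second, the KL divergence between $\pm1$ variables with means $u$ and $u'$ is at most $(u-u')^2/(1-u'^2)$.

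*Proof of Thm. 4(a,b).* It suffices to prove each bound on average over $(\theta,g)$, for large $N$. Replacing $\tilde g$ by $g$ changes the risk of any average by $o(1)$.

**Part (a), $\beta\le3/2$.** Let $d$ be the power of two in $(n^{2/3}/2,\,n^{2/3}]$. Set $k=d/2$ and $A=k/n$, so that $A\ge n^{-1/3}/4$ and $A\sqrt d\le1/2$. The first $2d$ hypotheses are the signed rows, and their ages exceed $n$. The hypothesis of age $k$ is $\tilde g$. The label is $A$ times a uniformly random entry of the following list.

| | $g(x)=+1$ | $g(x)=-1$ |
|---|---|---|
| $\theta_i=+1$ | $(1,1,-1)$ | $(0,0,-1)$ |
| $\theta_i=-1$ | $(0,0,1)$ | $(-1,-1,1)$ |

Each row of the table contains each of $-1,0,1$ twice, so Eq. (5) holds.

The function $2|p-u|^\beta+|p-v|^\beta$ has the unique minimizer $u+\lambda(v-u)$. Here $\lambda=0$ if $\beta=1$, and $\lambda=(1+2^{1/(\beta-1)})^{-1}\le1/5$ otherwise. Substituting the four lists shows that the Bayes predictor is
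$$\frac{(1-\lambda)A}2\,g(x)+\frac{(1-3\lambda)A}2\,\theta_i .$$
The first term needs weight at most $k/n$ on the hypothesis of age $k$. The second needs total weight at most $1/4$ on the rows. Hence a member of $\mathcal A_n$ attains the Bayes risk, up to $o(1)$.

Since $\lambda\ne1/3$, the unique minimizers for $\theta_i=+1$ and $\theta_i=-1$ differ, for each value of $g(x)$. By homogeneity, $s\ge c_\beta A^\beta$. Lemma 2, with $\tau\le1/2$, gives excess at least $c_\beta n^{-\beta/3}$.

**Part (a), $\beta\ge3/2$.** This is the usual construction for convex aggregation, combined with Lemma 2. Let $k=2n$, let $d$ be the power of two in $[5\sqrt n,10\sqrt n)$, and put $\rho=d^{-1/2}$. Place the signed rows, multiplied by $\tilde g$, at ages in $(n,2n]$. Labels are $\pm1$ with mean $\eta\,\theta_ig(x)$, where
$$\frac{1+\eta}{1-\eta}=\Big(\frac{1+\rho}{1-\rho}\Big)^{\beta-1}.$$
Then $\eta\le\rho$, and the Bayes predictor is $\rho\,\theta_ig(x)$. Its risk is attained in $\mathcal A_n$ up to $o(1)$.

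On $(-1,1)$, the second derivative of the loss is at least $\beta(\beta-1)2^{\beta-2}\ge1/2$, so $s\ge\rho^2/4$. Also $D\le5/d$, so $\tau\le\sqrt{5n}/d\le1/2$. The excess is at least $1/(8d)-o(1)$.

**Part (b), square loss.** Let $d=1$, $k=\lfloor n^{2/3}\rfloor$ and $\eta=k/(2n)$. The last $k$ hypotheses equal $\tilde g$, so the two suffix averages are $2\eta\tilde g$ and $\eta\tilde g$. Labels are $\pm1$, with mean $2\eta g(x)$ if $\theta_1=1$ and mean $\eta g(x)$ otherwise. One of the two averages attains the Bayes risk up to $o(1)$. We have $s=\eta^2/4$ and $D\le2\eta^2$, so $\tau\le\eta\sqrt k\le1/2$. The excess is at least $\eta^2/8-o(1)$.

**Part (b), absolute loss.** Let $d=1$, $k=2n$ and $\eta=1/(10\sqrt n)$. The last $n$ hypotheses equal $\tilde g$ and the preceding $n$ equal $-\tilde g$. The two suffix averages are $\tilde g$ and $0$. Labels are $\pm1$ with mean $\eta\,\theta_1g(x)$. We have $s=\eta$ and $D\le5\eta^2$, so $\tau\le1/4$. The conversion therefore exceeds the Bayes risk by at least $3\eta/4-o(1)$. On average over $\theta_1$, the better suffix average exceeds it by $\eta/2+o(1)$. $\square$

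Part (c) is proved in Appendix D.

These results show that the data used to train an online algorithm can also be used to choose how to average its hypotheses, and that the cost of doing so depends on the smoothness of the loss. Two questions remain. Our lower bounds use online algorithms tailored to the distribution, so better rates may hold for specific algorithms or for conversions that rerun the algorithm many times. For the hinge loss, we do not know whether a conversion whose output is not an average can improve on $n^{-1/3}$.

# Layered Validation: Technical Appendix

## A Proof of Lemma 1: A Uniform Bound for One Layer

We use Maurer's contraction inequality [10]. If $\psi_1,\dots,\psi_k:\mathbb R^2\to\mathbb R$ are $L$-Lipschitz in the Euclidean norm, $V\subseteq(\mathbb R^2)^k$ is bounded, and all $\sigma$'s are independent uniform signs, then
$$\mathbb E\sup_{v\in V}\sum_i\sigma_i\psi_i(v_i)\le\sqrt2L\;\mathbb E\sup_{v\in V}\sum_i(\sigma_{i1}v_{i1}+\sigma_{i2}v_{i2}).$$

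*Proof.* If $r=1$, the deviation is at most $2\alpha=2\omega(\alpha,1)$. So assume $r=\sqrt{\Lambda/k}<1$. Set $\kappa=2\alpha\max\{\alpha,r\}^{\beta-2}$. Then $\kappa\ge2\alpha$ and $\kappa r=2\omega(\alpha,r)$. We suppress the argument $z$ and define a function $\psi(p,q)$ for $|q|\le\alpha$.

If $\alpha>r$, let $\psi(p,q)=\varphi(p+q)-\varphi(p)$. By Eq. (1), it is Lipschitz in $p$ with constant $2\alpha^{\beta-1}=\kappa$.

If $\alpha\le r$, let $\bar\varphi(p)=r^{-1}\int_0^r\varphi(p+u)\,du$ and $\psi(p,q)=\bar\varphi(p+q)-\bar\varphi(p)$. By Eq. (1), $|\bar\varphi'-\varphi'|\le2r^{\beta-1}$ almost everywhere. Hence $\psi$ differs from $\varphi(p+q)-\varphi(p)$ by at most $2\alpha r^{\beta-1}=\kappa r$. Moreover, $\bar\varphi'(p)=(\varphi(p+r)-\varphi(p))/r$ is $2r^{\beta-2}$-Lipschitz, so $\psi$ is again $\kappa$-Lipschitz in $p$.

In both cases $\psi$ is 1-Lipschitz in $q$ and $|\psi|\le\alpha$. Extend it to all $q$ by clipping $q$ to $[-\alpha,\alpha]$. It is then a $\sqrt2$-Lipschitz function of $(\kappa p,q)$.

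The Rademacher average of $\mathcal C$ on $k$ points is at most $\sqrt{2\ln(m+1)/k}$, by the maximal inequality for a finite class. Symmetrization and contraction give
$$\mathbb E\sup_{P,Q}\ (\hat{\mathbb E}-\mathbb E)\,\psi(P,Q)\le4(\kappa+\alpha)\sqrt{2\ln(m+1)/k}\le C\kappa r,$$
and the same holds for $-\psi$.

Changing one example changes either supremum by at most $2\alpha/k$. By McDiarmid's inequality, both are at most $C\kappa r+C\alpha r$ with probability at least $1-e^{-6\Lambda}$. Returning from $\psi$ to $\varphi$ adds at most $2\kappa r$. $\square$

## B Proof of Thm. 2: Time and Memory

*Proof of (a).* For $H_t$ in layer $i$, put $w_t=r_i$ and $\varphi_t(p,(x,y))=\ell'(p,y)H_t(x)$. The function $\varphi_t$ is 2-smooth, and $\partial R(H_a)/\partial a_t=\mathbb E\,\varphi_t(H_a)$. We estimate this derivative by
$$G_t(a)=\hat{\mathbb E}_i\,\varphi_t(P_i)+\sum_{j<i}\hat{\mathbb E}_j\big[\varphi_t(P_j)-\varphi_t(P_{j+1})\big].$$
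Note that $|G_t(a)|\le2$.

For each $j\le i$, the function $\varphi_t$ is determined before the last $2^j$ examples arrive. The first term has error at most $Cr_i$, by Hoeffding's inequality for $\varphi_t(0)$ and Lemma 1 with $P=0$ and $\alpha=1$. As in the proof of Thm. 1, term $j$ has error at most $C\alpha_jr_j+2m^{-2}$. Also $w_t\ge m^{-1/2}$. A union bound over at most $3m^3$ events shows that, with probability at least $1-\delta$,
$$\Big|G_t(a)-\frac{\partial R(H_a)}{\partial a_t}\Big|\le C_1\big(w_t+\langle a,w\rangle\big)\qquad\text{for all }t\text{ and all }a\in\mathcal A,\tag{6}$$
where $C_1$ is an absolute constant.

Identify $\mathcal A$ with the simplex on $m+1$ coordinates, where the extra coordinate always has loss zero. Run exponential weights for $m$ steps, responding to the iterate $a^s$ with the loss vector $G(a^s)+3C_1w$. For any sequence of loss vectors with entries bounded by an absolute constant, its average regret is at most $C\sqrt{\ln(m)/m}$ [5, Thm. 2.2].

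By convexity and Eq. (6), every $a\in\mathcal A$ satisfies
$$\begin{aligned}R(H_{a^s})-R(H_a)&\le\langle G(a^s),a^s-a\rangle+C_1\big(3\langle a^s,w\rangle+\langle a,w\rangle\big)\\&=\langle G(a^s)+3C_1w,\ a^s-a\rangle+4C_1\langle a,w\rangle .\end{aligned}$$
Hence $f=\frac1m\sum_sH_{a^s}$ satisfies
$$R(f)\le R(H_a)+4C_1\langle a,w\rangle+C\sqrt{\ln(m)/m}\qquad\text{for all }a\in\mathcal A.\tag{7}$$
For $a\in\mathcal A_n$,
$$\langle a,w\rangle\le\sum_j\min\{1,2^{j+1}/n\}\sqrt{\Lambda/2^j}\le C\sqrt{\Lambda/n}.\tag{8}$$
Once the values $H_t(X_u)$ for $u>t$ are tabulated, each step takes $O(m^2)$ operations. $\square$

*Proof of (b).* We use Maurey's sampling argument [12]. Let $\xi_t$ be independent Bernoulli variables with mean $\pi=n^{-1/2}$, and retain $H_t$ only if $\xi_t=1$. Apply part (a) to the sequence $(\xi_tH_t)$, with the loss $\ell(2p,y)/8$ and $\delta=1/m$. Let $f$ be twice its output.

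Let $a$ attain the minimum in the statement. It depends on the data but not on $\xi$. Put $b_t=a_t\xi_t/\pi$ and $S=\sum_tb_t$. Given the data, $b$ has mean $a$, and both $S$ and each $H_b(x)$ have variance at most $1/(\pi n)$. Since $|\ell''|\le1$,
$$\mathbb E_\xi R(H_b)\le R(H_a)+\frac1{2\pi n}.$$

If $S\le2$ and Eq. (7) holds, apply it to $b/2$. This gives $R(f)-R(H_b)\le C\langle b,w\rangle+C\sqrt{\ln(m)/m}$. The event that $S\le2$ and Eq. (7) fails contributes at most $4/m$ to the expectation. If $S>2$, then
$$R(f)-R(H_b)\le2+S\le4(S-\mathbb E_\xi S)^2,$$
which contributes at most $4/(\pi n)$. Taking expectations and using Eq. (8) proves the claim. $\square$

## C Proof of Thm. 3: Finitely Many Rules

*Proof of (a).* For a fixed rule, $P_j$, $P_{j+1}$ and $\alpha_j$ are determined before the last $2^j$ examples arrive. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, term $j$ of Eq. (2) has error at most $C\alpha_j\sqrt{\Lambda_K/2^j}$ for every rule and every $j$. The first term of Eq. (2) is common to all rules. Summing as in Eq. (8) proves the claim. $\square$

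*Proof of (b).* Let $\epsilon=(\Lambda_K/n)^{2/3}$, and let $k=2^i$ be the largest power of two not exceeding $\Lambda_K/\epsilon$. Then $k/n\le\sqrt\epsilon\le1$ and $\Lambda_K/k\le2\epsilon$. For an average $f$ produced by a rule, define
$$\tilde R(f)=\hat{\mathbb E}_i\,\ell(P_i)+\sum_{j<i}\hat{\mathbb E}_j\big[\ell(P_j)-\ell(P_{j+1})\big].$$

Let $I=\lceil\log_2m\rceil$. Let $\mathcal G$ consist of the averages $(1-\lambda)f+\lambda f'$ with $f,f'\in\mathcal F$ and $\lambda\in\{2^{-1},\dots,2^{-I}\}$. This set contains $\mathcal F$ and is produced by at most $K^2m$ rules, all $n$-spread. Write $\|\cdot\|$ for the $L_2$ norm under the instance distribution.

With probability at least $1-\delta$, the following two bounds hold for all $f,f'\in\mathcal G$. By Hoeffding's inequality, the sum over $j<i$ has error at most $C\sqrt{\Lambda_Kk}/n\le C\epsilon$. By Bernstein's inequality,
$$\big|(\hat{\mathbb E}_i-\mathbb E)[\ell(P_i)-\ell(P_i')]\big|\le C\big(\sqrt\epsilon\,\|P_i-P_i'\|+\epsilon\big),$$
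where $P_i'$ is the partial sum for $f'$. Since $\|f-P_i\|_\infty\le k/n\le\sqrt\epsilon$, and likewise for $f'$, there is an absolute constant $C_2\ge8$ such that
$$\tilde R(f)\le\tilde R(f')\quad\Longrightarrow\quad R(f)\le R(f')+C_2\big(\sqrt\epsilon\,\|f-f'\|+\epsilon\big).\tag{9}$$

The conversion first finds $f_1\in\mathcal F$ that minimizes $\tilde R$. It then outputs a minimizer $\hat f$ of $\tilde R$ among the averages $(1-\lambda)f_1+\lambda f$, with $f\in\mathcal F$ and $\lambda$ in the grid above.

Let $f^*$ minimize $R$ over $\mathcal F$. Put
$$u=\|f_1-f^*\|,\qquad v=\|\hat f-f_1\|,\qquad E=C_2\big(\sqrt\epsilon\,(u+v)+\epsilon\big).$$
Eq. (9) gives $R(f_1)\le R(f^*)+E$. Comparing $\hat f$ with the candidate $(f_1+f^*)/2$ and using Eq. (4) gives
$$R(\hat f)\le R(f^*)+\tfrac32E-\mu u^2.\tag{10}$$

If the selected $\lambda$ exceeds $2^{-I}$, then $(f_1+\hat f)/2$ is also a candidate. In that case $R(\hat f)\le\frac12R(f_1)+\frac12R(\hat f)-\mu v^2+E$, and so
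$$R(\hat f)\le R(f^*)+3E-2\mu v^2.\tag{11}$$
If $\lambda=2^{-I}$, then $2\mu v^2\le8/m^2\le E$, and Eq. (11) follows from Eq. (10).

With $z=\max\{u,v\}$, the two inequalities give
$$R(\hat f)-R(f^*)\le6C_2\sqrt\epsilon\,z+3C_2\epsilon-\mu z^2\le C\epsilon/\mu.\qquad\square$$

## D Proof of Thm. 4(c): The Hinge Loss

*Proof.* Take $d$, $k$ and $A$ as in the first construction of Sec. 4. For large $n_0$ we have $A<1/4$. Give $[d]\times[N]$ total probability $1/19$, with $\pm1$ labels satisfying
$$\Pr(Y=1\mid x)=\tfrac23+\tfrac16\theta_ig(x).$$
These laws satisfy Eq. (5). Add two instances $x_1,x_2$, each of probability $9/19$, at which $\Pr(Y=1)=3/4$. The nonzero hypotheses are as follows.

| Age | On $[d]\times[N]$ | At $x_1$ | At $x_2$ |
|---|---|---|---|
| greater than $n$ | the $2d$ signed rows | $0$ | $0$ |
| greater than $n$ | $1$ | $1$ | $1-4A$ |
| $k$ | $\tilde g$ | $0$ | $1$ |

An average is described by the function $v(i)$ contributed by the rows, and by the weights $b_1,b_2$ of the other two hypotheses. We compute risks with $g$ in place of $\tilde g$, at a cost of $o(1)$.

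We first show that resetting $(b_1,b_2)$ to $(\frac14,A)$ cannot increase the risk. The predictions at $x_1$ and $x_2$ are $\frac14+u_1$ and $\frac14+u_2$, where
$$u_1=b_1-\tfrac14,\qquad u_2=(1-4A)u_1+b_2-A.$$
At either instance, predicting $\frac14+u$ costs at least $|u|/4$ more than predicting $\frac14$. The reset therefore saves at least $\frac9{76}(|u_1|+|u_2|)$ there. Elsewhere it moves predictions by at most $2(|u_1|+|u_2|)$, which costs at most $\frac8{76}(|u_1|+|u_2|)$.

After the reset, the conditional risk in a cell with sign $\theta$ is
$$F_\theta(v)=\frac12\sum_{\gamma=\pm1}\Big[\big(\tfrac23+\tfrac{\theta\gamma}6\big)(-v-A\gamma)_++\big(\tfrac13-\tfrac{\theta\gamma}6\big)\big(\tfrac12+v+A\gamma\big)_+\Big].$$
This convex function has slope $-1/3$ just below $-A$, slope $\theta/12$ on $(-A,A)$, and slope $1/3$ above $A$. It is therefore minimized at $v=-\theta A$, and
$$F_\theta(v)-F_\theta(-\theta A)\ge\max\Big\{0,\ \frac{A+\theta v}{12}\Big\}.$$

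The average with $b_1=\frac14$, $b_2=A$ and $v(i)=-\theta_iA$ has total weight at most $\frac14+A+\frac12\le1$, so it belongs to $\mathcal A_n$.

With probability at least $1/2$, none of the last $k$ examples falls in cell $i$. On this event, and up to the $o(1)$ correction in the proof of Lemma 2, $\theta_i$ is uniform and independent of the conversion's input. The term $\theta_iv(i)$ then has mean zero. The excess is thus at least $\frac1{19}\cdot\frac12\cdot\frac A{12}-o(1)$, which is at least $c\,n^{-1/3}$ for large $N$. $\square$
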